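# Nondegeneracy and differentiability beyond polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sznajder and Gowda showed that a solution of a variational inequality over a polyhedral set is nondegenerate exactly when the projection onto the set is Fréchet differentiable at the associated point. We determine what remains of this under convex quadratic, second-order cone and semidefinite constraints. Differentiability still implies nondegeneracy. The converse holds for linear inequalities together with one convex quadratic inequality, and fails with two.

For rational data with a given Slater point, deciding differentiability takes polynomial time with two such inequalities and is coNP-complete with three or more. It is complete for the universal theory of the reals under second-order cone or semidefinite constraints. Both lower bounds hold at a unique, nondegenerate solution.

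We also let a linear objective depend affinely on a parameter in a cube, while one point remains a nondegenerate solution throughout. The possible sets of parameters with a differentiable projection are exactly the finite unions of polytopes for convex quadratic constraints, and exactly the closed semialgebraic sets for second-order cone or semidefinite constraints.

**Key Words.** *Nondegenerate zero, strict complementarity, metric projection, second-order cone, spectrahedron, computational complexity.*

**AMS subject classifications.** 90C33, 90C31, 90C22, 68Q17

## 1 Introduction

Nondegeneracy can be described geometrically or analytically. Let $K\subseteq\mathbb R^n$ be closed and convex, with Euclidean projection $\Pi_K$ and normal cones $N_K(x)$. The variational inequality $\mathrm{VI}(\phi,K)$ asks for a point $x^*\in K$ with $-\phi(x^*)\in N_K(x^*)$, that is, for a zero of

$$f(x)=x-\Pi_K(x-\phi(x)).$$

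The solution is *nondegenerate* if $-\phi(x^*)$ lies in the relative interior of $N_K(x^*)$. Building on Pang [14] and Ferris and Pang [7], Sznajder and Gowda ([22], Proposition 4 and Theorem 5) proved that for polyhedral $K$,

$$x^*\text{ is a nondegenerate solution}\iff \Pi_K\text{ is Fréchet differentiable at }x^*-\phi(x^*).\tag{1}$$

This is one of the results that support their use of differentiability as the definition of a *nondegenerate zero*. It also shows that differentiability can be tested by linear programming.

The equivalence (1) is known for the second-order and semidefinite cones [15], and more generally for $C^2$-cone reducible sets; see [21]. This covers systems of such constraints under the constraint nondegeneracy condition. For arbitrary convex sets, even directional derivatives may fail to exist [13], [20].

Between these extremes lie the feasible sets of ordinary conic programs, for which one assumes only Slater's condition. Their projections have directional derivatives, given by a formula of Bonnans, Cominetti and Shapiro [3]. Chen, Ma and Sun [6] showed that these projections need not be semismooth of any prescribed positive order. Testing differentiability is known to be hard for nonconvex piecewise affine functions given by networks [2]. We know of no earlier hardness result for differentiability of projections onto these convex sets, nor of a description of the sets on which (1) can fail.

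The table summarizes our results. Any number of linear inequalities is allowed in each row. The third column assumes rational data and a given Slater point. The last column concerns constant maps $\phi\equiv q(p)$, affine in $p\in[0,1]^m$, that have a common nondegenerate solution. It lists all sets that occur as the set of $p$ for which the right side of (1) holds.

| Nonlinear constraints | Valid part of (1) | Deciding differentiability | Possible parameter sets |
|---|---|---|---|
| at most one convex quadratic | $\Leftrightarrow$ | polynomial time | the whole cube |
| two convex quadratic | $\Leftarrow$ | polynomial time | finite unions of polytopes |
| three or more convex quadratic | $\Leftarrow$ | coNP-complete | finite unions of polytopes |
| second-order cone or semidefinite | $\Leftarrow$ | $\forall\mathbb R$-complete | closed semialgebraic sets |

Thus, unless $\mathrm P=\mathrm{NP}$, no condition checkable in polynomial time can replace the left side of (1) once three quadratic constraints are present. With second-order cone constraints, it is $\forall\mathbb R$-hard even to distinguish a projection that is real analytic near the point from one that is not differentiable there.

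Section 3 derives the positive results from the formula of [3]. Section 4 describes the sets used in our constructions. The main results are Theorem 2 in Section 5 and Theorems 3 and 4 in Section 6.

## 2 Preliminaries

We consider three classes of convex sets.

- A *quadratic set* is defined by finitely many inequalities $x^tQ_ix+\langle a_i,x\rangle\le b_i$ with $Q_i\succeq0$. Such an inequality is *nonlinear* if $Q_i\ne0$.
- A *conic quadratic set* is defined by finitely many inequalities $\|v_i(x)\|\le\tau_i(x)$ with $v_i,\tau_i$ affine.
- A *spectrahedron* is a set $\{x:\mathcal A(x)\succeq0\}$, where $\mathcal A$ is an affine map into the symmetric matrices.

Each class is contained in the next, because

$$\|v\|^2\le s\iff\|(2v,s-1)\|\le s+1,\qquad \|v\|\le\tau\iff\begin{bmatrix}\tau I&v\\ v^t&\tau\end{bmatrix}\succeq0.$$

A *Slater point* satisfies all defining inequalities strictly. Matrices carry the trace inner product and the Frobenius norm, and $\|M\|_1$ is the sum of the absolute values of the entries of $M$.

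For a solution $x^*$ of $\mathrm{VI}(\phi,K)$ we write

$$y=-\phi(x^*),\qquad u^*=x^*+y,\qquad N=N_K(x^*),\qquad C=T\cap y^\perp,$$

where $T$ is the tangent cone of $K$ at $x^*$. The *critical cone* $C$ is the normal cone of $N$ at $y$. Hence $x^*$ is a nondegenerate solution if and only if $C$ is a subspace, and then $C=N^\perp$.

Following [22], put $g(x,v)=x-\Pi_K(x-v)$. We call $x^*$ a *nondegenerate zero* if $f$ is Fréchet differentiable at $x^*$. We call it a *$g$-nondegenerate zero* if $g$ is Fréchet differentiable at $(x^*,\phi(x^*))$, or equivalently if $\Pi_K$ is Fréchet differentiable at $u^*$. For constant $\phi$ these two notions coincide. Since $\Pi_K$ is Lipschitz, it is Fréchet differentiable exactly when its directional derivative exists and is linear.

For questions not involving computation, we may assume that a Slater point exists. Indeed, neither side of (1) changes if we replace $\mathbb R^n$ by the affine hull of $K$, and $y$ by its component parallel to that hull. For a quadratic set we then discard the inequalities that are tight on all of $K$. For a spectrahedron we restrict $\mathcal A$ to the range of $\mathcal A(\hat x)$, where $\hat x\in\operatorname{ri}K$.

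**Lemma 1** *Let $C\subseteq\mathbb R^n$ be a closed convex cone, and let $\kappa:\mathbb R^n\to\mathbb R$ be convex with $\kappa(th)=t^2\kappa(h)$ for $t\ge0$. The map*

$$P(d)=\operatorname*{argmin}_{h\in C}\left\{\tfrac12\|h-d\|^2+\kappa(h)\right\}\tag{2}$$

*is linear if and only if $C$ is a subspace and $\kappa$ is a quadratic form on $C$.*

**Proof.** Sufficiency is clear. For necessity, note that $P(h+s)=h$ whenever $h\in C$ and $s\in\partial\kappa(h)$. So the range of $P$ is $C$, which is therefore a subspace. Now $P=P\circ\Pi_C$, so $P$ restricts to a linear bijection of $C$. The subdifferential of $\kappa|_C$ is the single-valued linear map $(P|_C)^{-1}-I$. Hence $\kappa|_C$ is a quadratic form. ∎

## 3 The projection onto a spectrahedron

Let $K=\{x:\mathcal A(x)\succeq0\}$ have a Slater point $x^*+e$. After a congruence,

$$\mathcal A(x^*+h)=\begin{bmatrix}D+A_1(h)&B(h)^t\\ B(h)&A_2(h)\end{bmatrix},$$

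where $D\succ0$, the maps $A_1,A_2,B$ are linear, and $A_2(e)\succ0$. Blocks may be empty. Put $W(h)=B(h)D^{-1}B(h)^t$. For small $h$,

$$x^*+h\in K\iff A_2(h)\succeq B(h)(D+A_1(h))^{-1}B(h)^t.\tag{3}$$

Consequently,

$$A_2(h)\succeq0,\ \ A_2(w)\succ W(h)\quad\Longrightarrow\quad x^*+th+t^2w\in K\ \text{ for small }t>0.\tag{4}$$

Taking $w$ to be a large multiple of $e$, we see that $T=\{h:A_2(h)\succeq0\}$. Since $A_2(e)\succ0$, the multiplier set

$$\Lambda(y)=\{Y\succeq0:A_2^*Y=-y\}$$

is nonempty and compact for each $y\in N$. Define

$$\kappa_y(h)=\max_{Y\in\Lambda(y)}\langle Y,W(h)\rangle=\inf\{-\langle y,w\rangle:A_2(w)\succ W(h)\}.\tag{5}$$

The second equality is semidefinite duality under Slater's condition. As a maximum of a compact family of positive semidefinite quadratic forms, $\kappa_y$ satisfies the hypotheses of Lemma 1.

The next proposition is a special case of the formula in [3]; see also [4]. We include a direct proof.

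**Proposition 1** *The directional derivative $\Pi_K'(u^*;d)$ is given by (2), with the critical cone $C$ and $\kappa=\kappa_y$.*

**Proof.** Write $\Pi_K(u^*+td)=x^*+th_t$. Then $\|h_t\|\le\|d\|$, and $h_t$ minimizes

$$J_t(h)=\tfrac12\|h-d\|^2-t^{-1}\langle y,h\rangle$$

over $(K-x^*)/t$. Comparison with $h=0$ gives $0\le-\langle y,h_t\rangle\le t\|d\|^2/2$. So every cluster point $\bar h$ of $h_t$, as $t\downarrow0$, lies in $C$. For $Y\in\Lambda(y)$, (3) gives

$$-t^{-1}\langle y,h_t\rangle\ge\big\langle Y,\,B(h_t)(D+tA_1(h_t))^{-1}B(h_t)^t\big\rangle.$$

Along a sequence with $h_t\to\bar h$, we obtain $\liminf J_t(h_t)\ge\frac12\|\bar h-d\|^2+\kappa_y(\bar h)$.

On the other hand, if $h\in C$ and $A_2(w)\succ W(h)$, then (4) gives

$$\limsup J_t(h_t)\le\lim J_t(h+tw)=\tfrac12\|h-d\|^2-\langle y,w\rangle.$$

Taking the infimum over $w$ shows that $\bar h$ is the unique minimizer in (2). ∎

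Suppose now that $K$ is a quadratic set with a Slater point. Write its active inequalities, at $x=x^*+h$, as $h^tQ_ih+\langle n_i,h\rangle\le0$. With $Q_i=R_i^tR_i$, each is represented by the block $\begin{bmatrix}I&R_ih\\ (R_ih)^t&-\langle n_i,h\rangle\end{bmatrix}$. Then $A_2$ and $W$ are diagonal, and (5) becomes

$$\kappa_y(h)=\max\Big\{\sum_i\lambda_i\,h^tQ_ih\ :\ \lambda\ge0,\ \sum_i\lambda_in_i=y\Big\}.\tag{6}$$

In this setting $\Lambda(y)$ denotes the polytope in (6).

**Theorem 1** *Let $K$ be a spectrahedron and $x^*$ a solution of $\mathrm{VI}(\phi,K)$. Define $\kappa_y$ after the reduction of Section 2, if that is needed.*

*(a) $x^*$ is a $g$-nondegenerate zero if and only if it is a nondegenerate solution and $\kappa_y$ is a quadratic form on $C$.*

*(b) If $K$ is quadratic and $x^*$ is a nondegenerate solution, then $\kappa_y$ is a quadratic form on $C$ if and only if a single $\lambda$ attains the maximum in (6) for all $h\in C$.*

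*(c) The equivalence (1) holds if $\dim C\le1$. It also holds if $K$ is defined by linear inequalities and one conic quadratic inequality.*

*(d) The set $\Sigma=\{y\in\operatorname{ri}N:\Pi_K\text{ is differentiable at }x^*+y\}$ is semialgebraic and closed in $\operatorname{ri}N$. If $K$ is quadratic, $\Sigma$ is the intersection of $\operatorname{ri}N$ with a finite union of polyhedral cones.*

**Proof.** Part (a) follows from Proposition 1 and Lemma 1.

In (b), sufficiency is clear. If $\kappa_y$ is a quadratic form on $C$, then $C$ is covered by the zero sets of the finitely many polynomials $\kappa_y(h)-\sum\lambda_ih^tQ_ih$, where $\lambda$ is a vertex of $\Lambda(y)$. One of these polynomials must vanish on all of $C$.

The first assertion of (c) holds because $\kappa_y$ is even and homogeneous of degree two. For the second, let the conic inequality be $\|v(x)\|\le\tau(x)$. If it is tight on all of $K$, then $(v,\tau)(K)$ lies in one ray of the second-order cone, and $K$ is polyhedral. Otherwise we obtain a Slater point by passing to the affine hull and discarding the linear inequalities that are tight on $K$.

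At $x^*$, the matrix block of the conic inequality is positive definite, is zero, or has a one-dimensional kernel. Linear inequalities contribute nothing to $B$. Hence $W(h)$ vanishes outside one fixed diagonal position, and $\kappa_y$ is a constant multiple of the quadratic form in that position. In the polyhedral case $W=0$.

In (d), $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem. For fixed $h$, (5) shows that $y\mapsto\kappa_y(h)$ is finite and concave on $N$, and hence continuous on $\operatorname{ri}N$. There $C=N^\perp$ does not depend on $y$. Pointwise limits of quadratic forms are quadratic forms, so $\Sigma$ is closed in $\operatorname{ri}N$.

Finally, let $K$ be quadratic. Call a set $I$ of active indices *good* if for every $h\in N^\perp$ there is a $w$ such that $\langle n_i,w\rangle+h^tQ_ih\le0$ for all active $i$, with equality for $i\in I$. By complementary slackness, a multiplier is optimal in (6) for all $h\in N^\perp$ exactly when its support is good. Subsets of good sets are good. So (a) and (b) give

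$$\Sigma=\operatorname{ri}N\cap\bigcup_{I\text{ good}}\operatorname{cone}\{n_i:i\in I\}.\qquad∎$$

## 4 A family of examples

Let $\Gamma\subseteq\mathbb R^r$ be a closed convex cone, and let $L$ be a linear map with $Le>0$ for some $e\in\Gamma$. Let $Q(h)$ be a vector of positive semidefinite quadratic forms on $\mathbb R^k$ whose sum is positive definite. Consider

$$K=\{(h,z)\in\mathbb R^k\times\mathbb R^r:\ z\in\Gamma,\ Lz\ge Q(h)\}.\tag{7}$$

We call $c\in\mathbb R^r$ *admissible* if $\langle c,z\rangle>0$ for every nonzero $z$ in $\Gamma_0=\{z\in\Gamma:Lz\ge0\}$.

**Proposition 2** *Let $c$ be admissible and $\phi\equiv(0,c)$. Then the origin is the unique solution of $\mathrm{VI}(\phi,K)$. It is a nondegenerate solution, with critical cone $\mathbb R^k\times\{0\}$. It is a nondegenerate zero if and only if*

$$\kappa(h)=\min\{\langle c,z\rangle:(h,z)\in K\}$$

*is a quadratic form on $\mathbb R^k$.*

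**Proof.** We have $K\subseteq\mathbb R^k\times\Gamma_0$, and $\langle c,z\rangle\ge\gamma\|z\|$ on $\Gamma_0$ for some $\gamma>0$. In $K$, $z=0$ forces $h=0$. This proves uniqueness.

If $z\in\Gamma_0$ and $\beta$ is large, then $(th,tz+t^2\beta e)\in K$ for all $t>0$. Hence $T=\mathbb R^k\times\Gamma_0$ and $C=\mathbb R^k\times\{0\}$.

The set $K$ is invariant under $(h,z)\mapsto(th,t^2z)$ for $t>0$. So the finite convex function $\kappa$ is homogeneous of degree two. Write the projection of $(0,-c)+t(d,d')$ as $(th_t,t^2z_t)$. Then $(h_t,z_t)$ minimizes

$$\tfrac12\|h-d\|^2+\langle c-td',z\rangle+\tfrac12t^2\|z\|^2$$

over $K$. Comparison with the origin gives

$$\tfrac12\|h_t-d\|^2+(\gamma-t\|d'\|)\|z_t\|\le\tfrac12\|d\|^2.$$

Thus $(h_t,z_t)$ stays bounded as $t\downarrow0$, and its cluster points minimize $\frac12\|h-d\|^2+\langle c,z\rangle$ over $K$. The directional derivative is therefore $(P(d),0)$, where $P(d)$ minimizes $\frac12\|h-d\|^2+\kappa(h)$ over $\mathbb R^k$. Apply Lemma 1. ∎

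**Example 1.** Let $K=\{(h_1,h_2,z):z\ge h_1^2,\ z\ge h_2^2\}$ and $c=1$. Then $\kappa(h)=\max(h_1^2,h_2^2)$, so (1) fails. This familiar effect of nonunique multipliers shows that both bounds in Theorem 1(c) are sharp.

**Example 2.** For polyhedral $K$, differentiability at $u^*$ implies differentiability near $u^*$, as in condition (v) of [22, Theorem 5]. One nonlinear inequality destroys this implication. Let

$$K=\{(h,z_1,z_2):z\ge0,\ z_1+z_2\ge h^2\},\qquad c=(1,1).$$

Here $\kappa(h)=h^2$, so $\Pi_K$ is differentiable at $u^*=(0,-1,-1)$. For $h\ne0$, the vector $(2h,-1,-1)$ lies on the relative boundary of the two-dimensional normal cone at $(h,h^2,0)$. By Theorem 1(a), $\Pi_K$ is not differentiable at $(3h,h^2-1,-1)$, and these points tend to $u^*$.

## 5 Parametric problems

We now show that Theorem 1(d) gives the only restrictions on a compact affine family of nondegenerate problems.

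Say that $K$ *realizes* a set $S\subseteq[0,1]^m$ if there are a point $x^*\in K$ and an affine map $p\mapsto q(p)$ such that, with $\phi\equiv q(p)$,

- $x^*$ is a nondegenerate solution for every $p\in[0,1]^m$;
- $x^*$ is a nondegenerate zero exactly when $p\in S$.

**Theorem 2** *Let $S\subseteq[0,1]^m$.*

*(a) $S$ is realized by a quadratic set if and only if it is a finite union of polytopes. Two nonlinear inequalities always suffice.*

*(b) $S$ is realized by a spectrahedron if and only if it is closed and semialgebraic. A conic quadratic set always suffices.*

*In both cases one can arrange that $x^*$ is the unique solution and $\dim C=2$ for every $p\in[0,1]^m$.*

We first express $S$ by comparing two optimal value functions. Let $\Psi$ be the set of functions on $[0,1]^m$ of the form

$$\psi(p)=\min_{z\in Z}\{\alpha(p)+\langle\beta(p),z\rangle\},$$

where $\alpha,\beta$ are affine and $Z$ is a nonempty compact conic quadratic set. Let $\Psi_0$ be the subclass in which $Z$ is a polytope.

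The cone $\hat Z=\{(\theta,\theta z):\theta\ge0,\ z\in Z\}$ is obtained by homogenizing the constraints of $Z$ and adding $\theta\ge0$. It is conic quadratic, and it is polyhedral when $Z$ is. For $\theta\ge0$,

$$\theta\psi(p)=\min\{\theta\alpha(p)+\langle\beta(p),z\rangle:(\theta,z)\in\hat Z\}.\tag{8}$$

The next proof uses identities familiar from the theory of differences of convex functions [9].

**Lemma 2** *Every closed semialgebraic $S\subseteq[0,1]^m$ equals $\{p:\psi_2(p)\ge\psi_1(p)\}$ for some positive $\psi_1,\psi_2\in\Psi$. If $S$ is a finite union of polytopes, they can be chosen in $\Psi_0$.*

**Proof.** Both classes contain the affine functions and are closed under sums and nonnegative multiples. They are also closed under minima. To see this, apply (8) to the two terms in

$$\min(\psi_1,\psi_2)=\min_{0\le\theta\le1}\{\theta\psi_1+(1-\theta)\psi_2\}.$$

The resulting feasible set $\{(\theta,z_1,z_2):(\theta,z_1)\in\hat Z_1,\ (1-\theta,z_2)\in\hat Z_2\}$ is compact. The identity

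$$\min(\psi_1-\psi_2,\psi_3-\psi_4)=\min(\psi_1+\psi_4,\psi_2+\psi_3)-(\psi_2+\psi_4)$$

now shows that the vector spaces $\Psi-\Psi$ and $\Psi_0-\Psi_0$ are closed under minima and maxima.

If $\psi\in\Psi$ and $-\rho\le\psi\le0$, then

$$-\psi^2=\min\{\eta+2\theta\psi:\ \theta\ge0,\ \theta^2\le\eta\le\rho^2\},$$

so $-\psi^2\in\Psi$ by (8). After subtracting a common constant, any element of $\Psi-\Psi$ is $\psi_1-\psi_2$ with $\psi_1,\psi_2\le0$. Its square equals $2\psi_1^2+2\psi_2^2-(\psi_1+\psi_2)^2$, which lies in $\Psi-\Psi$. So this space is closed under products and contains all polynomials.

By the finiteness theorem [1, Theorem 2.7.2], a closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities. Thus

$$S=\{p\in[0,1]^m:\max_i\min_j\pi_{ij}(p)\ge0\}$$

with polynomials $\pi_{ij}$. For a finite union of polytopes they can be taken affine. Write $\max_i\min_j\pi_{ij}=\psi_2-\psi_1$, and add a large constant to both functions. ∎

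**Proof of Theorem 2.** Necessity follows from Theorem 1(d). For sufficiency, take $\psi_1,\psi_2$ from Lemma 2, with data $(Z_i,\alpha_i,\beta_i)$. Define $K$ by

$$(\theta_1,z_1),(\theta_2,z_2)\in\hat Z_1,\qquad(\theta_3,z_3)\in\hat Z_2,\qquad\theta_1+\theta_3\ge h_1^2,\qquad\theta_2+\theta_3\ge h_2^2.$$

This set has the form (7) and belongs to the required class. Let $c(p)$ represent the linear functional

$$\sum_{i=1}^2\big(\theta_i\alpha_1(p)+\langle\beta_1(p),z_i\rangle\big)+2\big(\theta_3\alpha_2(p)+\langle\beta_2(p),z_3\rangle\big).$$

It is affine in $p$. It is admissible by (8), because the $\psi_i$ are positive and the $Z_i$ are compact. Suppressing $p$, we have

$$\kappa(h)=\min\{\psi_1(\theta_1+\theta_2)+2\psi_2\theta_3:\ \theta\ge0,\ \theta_1+\theta_3\ge h_1^2,\ \theta_2+\theta_3\ge h_2^2\}.$$

If $\psi_2\ge\psi_1$, then $\kappa(h)=\psi_1\|h\|^2$. If $\psi_2<\psi_1$, then

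$$\kappa(1,\pm1)=2\psi_2,\qquad\kappa(1,0)=\kappa(0,1)=\min(\psi_1,2\psi_2)>\psi_2,$$

which violates the parallelogram law. So $\kappa$ is a quadratic form exactly when $p\in S$. Proposition 2, with $q(p)=(0,c(p))$, completes the proof. ∎

## 6 Recognizing nondegenerate zeros

We study the following decision problem.

> **Problem NZ.** Given a rational description of $K$, a rational Slater point, and rational vectors $q$ and $x^*$, decide whether $x^*$ is a nondegenerate zero of $f(x)=x-\Pi_K(x-q)$.

Both reductions use a symmetric $k\times k$ matrix variable $H$ that stands in for $hh^t$. Let $E$ consist of the unit vectors $e_i$ and the sums $e_i+e_j$ with $i<j$. We impose the $k(k+1)/2$ convex quadratic inequalities

$$\ell^tH\ell\ge\langle\ell,h\rangle^2\qquad(\ell\in E).\tag{9}$$

These play the role of $Lz\ge Q(h)$ in (7). Put $\sigma(H)=\sum_{\ell\in E}\ell^tH\ell$.

Under (9), the matrix $\Delta=H-hh^t$ satisfies $\ell^t\Delta\ell\ge0$ for all $\ell\in E$. Since $2\Delta_{ij}=(e_i+e_j)^t\Delta(e_i+e_j)-\Delta_{ii}-\Delta_{jj}$, every entry of $\Delta$ has absolute value at most $\sigma(\Delta)$. Hence

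$$|\langle M,\Delta\rangle|\le\|M\|_1\,\sigma(\Delta)\quad\text{for every }M.\tag{10}$$

### 6.1 Quadratic sets

**Theorem 3** *For quadratic sets with at most two nonlinear inequalities, Problem NZ is solvable in polynomial time. For general quadratic sets it is coNP-complete. It is coNP-hard even when there are exactly three nonlinear inequalities, $x^*$ is the unique solution and is a nondegenerate solution, and $\dim C=2$.*

**Proof.** *Upper bounds.* First check that $x^*\in K$ and that $\Lambda(y)$ contains a positive vector, that is, $y\in\operatorname{ri}N$. This is a linear programming problem. If the check fails, the answer is no.

Otherwise let $G(\lambda)$ be the matrix of $\sum\lambda_ih^tQ_ih$ in a rational basis of $C$. Compute a maximizer $\lambda^*$ of $\operatorname{tr}G(\lambda)$ over $\Lambda(y)$. By Theorem 1(b), the answer is yes exactly when some $G(\lambda')$, with $\lambda'\in\Lambda(y)$, dominates all the others in the semidefinite order. Such a matrix equals $G(\lambda^*)$, since their difference is positive semidefinite with trace zero. So the answer is yes exactly when

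$$G(\lambda^*-\lambda)\succeq0\quad\text{for all }\lambda\in\Lambda(y).\tag{11}$$

If (11) fails, it fails at a vertex. This proves membership in coNP.

With at most two nonlinear inequalities, the matrices in (11) generate a cone $\mathcal G$ of dimension at most two, on which the trace is nonnegative. This cone is a linear image of the tangent cone of $\Lambda(y)$ at $\lambda^*$, so we can optimize over it by linear programming. If $\mathcal G$ contains a nonzero matrix of trace zero, then (11) fails. Otherwise its section by $\operatorname{tr}=1$ is empty, a point, or a bounded segment. Compute the endpoints, if any, and test them for semidefiniteness.

*Lower bound.* We begin with a version of the theorem of Pardalos and Vavasis [16] that quadratic programming with one negative eigenvalue is NP-hard. It uses the fact that the vertices of a Klee–Minty cube project onto a parabola [8].

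Take a 3-CNF formula in $n$ variables. Put $\varepsilon=1/8$, $\xi_0=0$, and

$$a_j=\xi_j-\varepsilon\xi_{j-1},\qquad b_j=1-\xi_j-\varepsilon\xi_{j-1}\qquad(1\le j\le n).$$

Give the two literals of variable $j$ the values $\xi_j$ and $1-\xi_j$. Let $X\subseteq[0,1]^n$ be the polytope on which all $a_j,b_j\ge0$ and the three values in each clause sum to at least $3/4$. Write $X=\{\xi\ge0:A\xi\le r\}$. The point $\xi^\circ=(\frac12,\dots,\frac12)$ satisfies all these inequalities strictly.

Define the affine function $\eta(\xi)=\sum_j\varepsilon^{2(n-j)}a_j-\varepsilon^{2n}$. Since $a_jb_j=a_j-\xi_j^2+\varepsilon^2\xi_{j-1}^2$, telescoping gives

$$\eta(\xi)-\xi_n^2=\sum_j\varepsilon^{2(n-j)}a_jb_j-\varepsilon^{2n}.\tag{12}$$

Given a satisfying assignment, define $\xi$ by $b_j=0$ for true variables and $a_j=0$ for false ones. True literals then have value at least $7/8$. So $\xi\in X$, and (12) is negative.

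Conversely, suppose that (12) is negative at some $\xi\in X$. Then $\min(a_j,b_j)<\varepsilon$ for each $j$, so $\xi_j<1/4$ or $\xi_j>3/4$. After rounding, each false literal has value below $1/4$, so every clause contains a true literal.

Thus the formula is unsatisfiable exactly when

$$M(\xi)=\begin{bmatrix}1&\xi_n\\ \xi_n&\eta(\xi)\end{bmatrix}=M_0+\sum_j\xi_jM_j$$

is positive semidefinite on all of $X$. Note that $\|M(\xi)\|_1\le5$ on $X$.

Now let $k=2$ and $z=(H,\tau,w)$. Define $K$ by the three inequalities (9) together with

$$\tau\ge0,\qquad w\ge0,\qquad \tau\ge\langle r,w\rangle-\langle M_0,H\rangle,\qquad(A^tw)_j\ge-\langle M_j,H\rangle\quad(1\le j\le n).\tag{13}$$

Let $\langle c,z\rangle=\tau+5\sigma(H)$, $q=(0,c)$ and $x^*=0$.

A Slater point is found in polynomial time as follows. Take $h=0$, $H=I$ and $w>0$, with large entries on the rows $\xi_j+\varepsilon\xi_{j-1}\le1$. Then take $\tau$ large.

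The vector $c$ is admissible. It is nonnegative on $\Gamma_0$, and where it vanishes we have $\tau=0$ and $H=0$. Then (13) gives $\langle w,r-A\xi^\circ\rangle\le0$, so $w=0$.

By linear programming duality, (13) can be solved for $w$ exactly when

$$\tau\ge\Phi(H):=\max\Big(0,\ \max_{\xi\in X}\,-\langle M(\xi),H\rangle\Big).$$

By (10), $\Phi(hh^t+\Delta)\ge\Phi(hh^t)-5\sigma(\Delta)$. Therefore

$$\kappa(h)=5\sigma(hh^t)+\Phi(hh^t).$$

The first term is a quadratic form, and the second vanishes near $h=(1,0)$. So $\kappa$ is a quadratic form exactly when the second term vanishes identically. This means that $M(\xi)\succeq0$ on $X$, or that the formula is unsatisfiable. Apply Proposition 2. ∎

### 6.2 Conic quadratic sets and spectrahedra

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences about real polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of their complements, and it contains coNP; see [19]. We use two published facts.

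- **(F1)** Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [18, Lemma 3.9].
- **(F2)** If an integer polynomial of degree at most four is positive on the unit sphere, then its minimum there is at least $2^{-2^{p(s)}}$. Here $s$ is the encoding length and $p$ is a fixed polynomial. This follows from [10, Theorem 1].

The following lemma uses repeated squaring, as in [19].

**Lemma 3** *Given rational symmetric matrices $Q_1,\dots,Q_l$ with $Q_1\not\succeq0$, it is $\exists\mathbb R$-hard to distinguish case (I) from case (II):*

*(I) some $h$ satisfies $h^tQ_ih>0$ for all $i$;*

*(II) only $h=0$ satisfies $h^tQ_ih\ge0$ for all $i$.*

**Proof.** Homogenize an instance of (F1) with a new variable $\xi_0$, and add the equation $\xi_0^2=\xi_1^2+\dots+\xi_{n+1}^2$, where $\xi_{n+1}$ is a slack variable. We obtain quadratic forms $\pi_j(\xi)$ that have a common zero on the unit sphere exactly when the instance is solvable.

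Apply (F2) to $\sum\pi_j^2$. It gives a polynomially bounded $J$ such that, if there is no common zero, then $\max_j|\pi_j|>2^{1-2^J}$ on the sphere. In the variables $h=(\xi,s_0,\dots,s_J)$, take the forms

$$\|\xi\|^2-\sum_is_i^2,\qquad s_i^2\pm2s_0s_{i+1}\ \ (0\le i<J),\qquad s_0s_J\pm\pi_j(\xi).$$

The first is not positive semidefinite. If $\xi$ is a common zero of unit length, all the forms are positive at $s_0=1/2$, $s_{i+1}=s_i^2/2$. So (I) holds.

Conversely, suppose that all the forms are nonnegative at some $h\ne0$. Then $\xi\ne0$, and we scale so that $\|\xi\|=1$. This gives $|s_0|\le1$. If $s_0=0$, every $\pi_j(\xi)$ vanishes. Otherwise the ratios $\rho_i=|s_i/s_0|$ satisfy $\rho_0=1$ and $\rho_{i+1}\le\rho_i^2/2$. Hence $|\pi_j(\xi)|\le\rho_J\le2^{1-2^J}$ for all $j$. In both cases a common zero exists. So unsolvable instances give (II). ∎

We also need a standard consequence of the implicit function theorem.

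**Lemma 4** *Let $K$ be closed and convex. Suppose that a $C^2$ submanifold $\mathcal M\subseteq K$ contains $\Pi_K(u)$ for all $u$ near $u^*$. Then $\Pi_K$ is $C^1$ near $u^*$. If $\mathcal M$ is real analytic, so is $\Pi_K$ near $u^*$.*

**Proof.** Let $\chi$ be a local parametrization of $\mathcal M$ with $\chi(0)=x^*$. Then $\Pi_K(u)=\chi(h(u))$, where $h(u)$ is continuous and solves $\chi'(h)^t(\chi(h)-u)=0$. At $(0,u^*)$, the Jacobian in $h$ is $\chi'(0)^t\chi'(0)$ plus the Hessian of $-\langle y,\chi(\cdot)\rangle$. The latter function has a minimum at $0$, because $y\in N$. So the Jacobian is positive definite, and the implicit function theorem applies. ∎

**Theorem 4** *Problem NZ is $\forall\mathbb R$-complete, both for conic quadratic sets and for spectrahedra. Moreover, for conic quadratic instances in which $x^*$ is the unique solution and is a nondegenerate solution, it is $\forall\mathbb R$-hard to distinguish case (i) from case (ii):*

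*(i) $\Pi_K$ is real analytic in a neighborhood of $u^*$;*

*(ii) $\Pi_K$ is not differentiable at $u^*$.*

**Proof.** *Upper bound.* It suffices to treat spectrahedra. The block form of Section 3 is computed by rational elimination.

Suppose that $C$ is a subspace. A continuous function satisfying the parallelogram law is a quadratic form, by the argument of [11]. So $\kappa_y$ is a quadratic form on $C$ exactly when

$$\kappa_y(h_1+h_2)+\kappa_y(h_1-h_2)\le2\kappa_y(h_1)+2\kappa_y(h_2)\qquad(h_1,h_2\in C).$$

The reverse inequality follows by applying this one to the pair $h_1+h_2$, $h_1-h_2$.

By Theorem 1(a) and (5), the answer to Problem NZ is no exactly when one of the following holds.

1. $x^*\notin K$, or some $x\in K$ satisfies $\langle y,x-x^*\rangle>0$.
2. Some $h\in C$ has $A_2(h)\ne0$.
3. There are $h_1,h_2\in C$, $Y_\pm\in\Lambda(y)$ and $w_1,w_2$, with $A_2(w_i)\succ W(h_i)$, such that
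$$\langle Y_+,W(h_1+h_2)\rangle+\langle Y_-,W(h_1-h_2)\rangle>-2\langle y,w_1+w_2\rangle.$$

Semidefiniteness and definiteness can be expressed by the existence of Cholesky factors. So this is an existential sentence of polynomial size.

*Lower bound.* Take $k\times k$ matrices $Q_i$ from Lemma 3, and let $z=(H,\tau,\lambda)$. Define $K$ by (9) together with

$$\lambda\ge0,\qquad\|H-\lambda(I+Q_i)\|\le\operatorname{tr}H+\tau-\lambda\qquad(1\le i\le l).\tag{14}$$

Let $\langle c,z\rangle=\tau+(2k+1)\sigma(H)$, $q=(0,c)$ and $x^*=0$. A Slater point is given by $h=0$, $H=I$, $\lambda=1$ and large $\tau$.

On $\Gamma_0$ we have $\tau\ge\lambda-\operatorname{tr}H\ge\lambda-\sigma(H)$, so $\langle c,z\rangle\ge\lambda+2k\sigma(H)\ge0$. If $\langle c,z\rangle=0$, then $\lambda=0$ and $H=0$, and hence $\tau=0$. Thus $c$ is admissible.

Put $z(h)=(hh^t,0,0)$. Since $\|hh^t\|=\operatorname{tr}hh^t$, the analytic manifold $\mathcal M=\{(h,z(h)):h\in\mathbb R^k\}$ lies in $K$. Hence $\kappa$ is bounded above by the quadratic form $\kappa_0(h)=\langle c,z(h)\rangle$.

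Let $(h,z)\in K$, put $\Delta=H-hh^t$, and choose a unit vector $v$ with $h=\|h\|v$. The norm in (14) is at least $v^t(H-\lambda(I+Q_i))v$. Therefore

$$\tau\ge\langle vv^t-I,H\rangle-\lambda v^tQ_iv.$$

We have $\langle vv^t-I,hh^t\rangle=0$ and $\|vv^t-I\|_1\le2k$. With $\delta=\tau+2k\sigma(\Delta)$, the bound (10) gives

$$\delta\ge-\lambda\,v^tQ_iv\quad\text{for all }i,\qquad\langle c,z-z(h)\rangle=\delta+\sigma(\Delta).\tag{15}$$

*Case (I).* By (15), $\kappa=\kappa_0$ on the nonempty open set where $h^tQ_1h<0$. Now take a unit vector $v$ with $v^tQ_iv>0$ for all $i$. As $\lambda\downarrow0$,

$$\|vv^t-\lambda(I+Q_i)\|=1-\lambda-\lambda v^tQ_iv+O(\lambda^2).$$

So (9) and (14) hold with $h=v$, $H=vv^t$, a small $\lambda>0$ and some $\tau<0$. Hence $\kappa(v)<\kappa_0(v)$, and $\kappa$ is not a quadratic form. Proposition 2 gives (ii).

*Case (II).* By compactness there is a $\mu>0$ such that $\min_iv^tQ_iv\le-\mu$ for every unit vector $v$. Then (15) gives $\delta\ge\mu\lambda\ge0$. So $\lambda$, $\|\Delta\|$ and $|\tau|$ are bounded by constant multiples of $\delta+\sigma(\Delta)$. Thus, for some $\gamma>0$,

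$$\langle c,z-z(h)\rangle\ge\gamma\|z-z(h)\|\qquad\text{for all }(h,z)\in K.$$

Let $(h,z)$ be the projection of $(a,b-c)$. Testing its optimality against the point $(h,z(h))\in K$ gives

$$\langle c,z-z(h)\rangle\le\langle b-z,z-z(h)\rangle.$$

For small $(a,b)$ we have $\|b-z\|<\gamma$, and the last two inequalities force $z=z(h)$. So $\Pi_K$ maps a neighborhood of $u^*=(0,-c)$ into $\mathcal M$. Lemma 4 gives (i). ∎

## 7 Miscellaneous remarks

**Other formulations.** Changing the function $g$ cannot restore (1), as long as an error bound is kept. Let $K$ be a spectrahedron. Suppose that, near $(x^*,\phi(x^*))$, a function $G$ vanishes wherever $g$ does and satisfies $\|G\|\ge\gamma\|g\|$ with $\gamma>0$. We claim that if $G$ is differentiable at that point, then $\Pi_K$ is differentiable at $u^*$.

Let $P=\Pi_K'(u^*;\cdot)$. The points $(\Pi_K(u),\Pi_K(u)-u)$ are zeros of $g$. So the kernel of the derivative of $G$ contains every pair $(P(d),P(d)-d)$. Conversely, the error bound shows that every $(a,b)$ in this kernel satisfies $a=P(a-b)$. Hence these pairs form a subspace, and $P$ is linear.

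**Stronger notions.** Theorem 4 gives $\forall\mathbb R$-hardness of every property that follows from (i) and excludes (ii). Examples are differentiability near $u^*$, which for constant $\phi$ is condition (v) of [22, Theorem 5], and $C^j$ smoothness near $u^*$ for any $j\ge1$. By Lemma 4 and the proof of Theorem 4, it is also $\forall\mathbb R$-hard to decide whether a manifold as in that lemma exists. At a nondegenerate solution over a polyhedral set, the relative interior of a face is always such a manifold [5]. We claim only lower bounds for these stronger properties.

**Linear images.** The remaining implication in (1) fails for linear images of conic quadratic sets. The set

$$K=\{(a,b):b\ge-a,\ b\ge(a^+)^{3/2}\}$$

is such an image. Its second inequality is equivalent to the solvability of $a\le s$, $s^2\le bt$, $t^2\le s$, $b\ge0$, $t\ge0$; representations of this kind are standard [12]. The vector $y=(0,-1)$ lies on the boundary of the two-dimensional cone $N_K(0)$, so the origin is a degenerate solution.

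For small $d$, the point $x=(a,b)=\Pi_K(y+d)$ satisfies $\langle y+d-x,x\rangle\ge0$ and $\|x\|\le\|d\|$. Hence $|a|^{3/2}\le b\le\|d\|^2$, so $\Pi_K$ is differentiable at $y$ with derivative zero. In the language of second subderivatives [17], the curvature along the critical direction is infinite here. Formula (5) shows that this cannot happen for a spectrahedron.
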